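\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\begin{document}
\title{On Recurrence Times Without Deviations: A Uniform Ornstein--Weiss Theorem for Recoded Ergodic Sources of Positive Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a stationary and ergodic source, the normalized recurrence time $\frac1n\log R_n$ converges almost surely to the entropy rate $H$. Large deviation bounds are known under mixing or decoupling conditions. We show that an invertible recoding removes the deviations altogether. Every stationary and ergodic source on a finite alphabet $\cA$ with $0<H<\log|\cA|$ has an invertible stationary coding, altering an arbitrarily small fraction of the symbols, such that the coded source is strictly ergodic and $\frac1n\log R_n\to H$ uniformly on its support. For the coded source, the probability of an $\epsilon$-deviation is exactly zero for large $n$. The same holds for match lengths and for the averaged entropy estimators built from either statistic. No mixing is assumed. The coding and the speed of convergence depend on the source.
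\end{abstract}

\section{Introduction}
Let $R_n$ be the distance one has to look back in a stationary and ergodic source to find a copy of the next $n$ symbols. Wyner and Ziv \cite{WZ} and Ornstein and Weiss \cite{OW} showed that $\frac1n\log R_n$ converges to the entropy rate $H$. Its fluctuations were studied by Kontoyiannis \cite{Kon} and by Chazottes and Ugalde \cite{CU}. Jain and Bansal \cite{JB} proved that $P(|\frac1n\log R_n-H|>\epsilon)$ decays exponentially for exponentially $\phi$-mixing sources with exponential rates for entropy. They asked which other processes have this large deviation property, and whether faster rates are possible.

Further bounds were obtained in \cite{CRS,AACG}, and Cuneo and Raqu\'epas \cite{CR} proved a full large deviation principle under decoupling conditions. Their rate function is at most $H-s$ at a point $s\in[0,H]$. So in that class the lower tail never decays faster than exponentially.

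In this paper we answer both questions up to isomorphism, for sources of positive entropy. Every such source can be recoded, invertibly and with few changes, so that \emph{every} gap between consecutive occurrences of \emph{every} $n$-block in \emph{every} output sequence is $e^{nH+o(n)}$. (One extra letter is needed if $H=\log|\cA|$.) The output thus resembles a de Bruijn sequence of all orders at once. The large deviation property holds with an infinite rate, whether or not the source is mixing.

The closest earlier statement is the Jewett--Krieger theorem \cite{Jew,Kr72}, with the relative version of Weiss \cite{Weiss}. It makes the ergodic theorem uniform by recoding. Our result makes the Ornstein--Weiss theorem uniform as well. Sequences whose repeated blocks are exponentially far apart were constructed by Beck \cite{Beck} and by Schroeder and Weil \cite{SW}. There the exponent is only a lower bound for the entropy of the sequence, and the gaps are not bounded from above. For strictly ergodic subshifts with prescribed entropy or complexity, see \cite{Gri,GMZ}.

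The result cannot be reached by controlling block probabilities, which fix only the mean gap. We give a strictly ergodic source in which all $n$-blocks have probability $e^{-nH+o(n)}$ and the large deviation property still fails. The difficulty is that the conditions on $n$-blocks involve exponentially long stretches. Moreover, each correction creates new blocks, and these too must recur at the correct rate.

Section II collects definitions and known results, and Section III states the main theorems. They are proved in Section IV. Section V treats entropy estimators and Section VI concludes. Three auxiliary proofs are in the Appendix.

\section{Preliminaries}
Alphabets are finite, logarithms are natural, and $T$ is the shift. A \emph{stationary coding} is a measurable map that commutes with $T$. Its image process is a \emph{factor}. It is an \emph{isomorphism} if it is invertible almost everywhere.

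A \emph{subshift} $Y$ is a nonempty closed $T$-invariant set of two-sided sequences, and $\cL_n(Y)$ is its set of words of length $n$. It is \emph{uniquely ergodic} if it carries only one invariant probability measure. It is \emph{strictly ergodic} if, in addition, all its orbits are dense.

The recurrence time and the match length are
\[
R_n(z)=\min\{j\ge1: z_1^n=z_{1-j}^{n-j}\},\qquad L_m(z)=\sup\{n\ge 0:R_n(z)\le m\}.
\]

\head{Definition 1:} Let $h>0$. A subshift $Y$ is \emph{$h$-flat} if there is a nondecreasing $\rho(n)=o(n)$ with the following property. Each $w\in\cL_n(Y)$ occurs in each point of $Y$, infinitely often in both directions, and every gap $G$ between consecutive occurrences satisfies $|\log G-nh|\le\rho(n)$.

\head{Observation 1:} In an $h$-flat subshift all orbits are dense, and every invariant measure $\nu$ satisfies
\begin{equation}\label{eq:flat}
|\log\nu(w)+nh|\le\rho(n)\qquad\forall\, w\in\cL_n(Y).
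\end{equation}
Hence $|\cL_n(Y)|\le e^{nh+\rho(n)}$, and $\nu$ has entropy $h$. Flatness is preserved by an injective sliding block code. Indeed, for a constant $C$, each $n$-word of the image is forced by a word of length $n+C$ and forces a word of length $n-C$.

\head{Definition 2:} A subshift \emph{has frames} if there are $N_j\uparrow\infty$ and, for each $j$, a shift-equivariant partition of each point into intervals with lengths in $[N_j,2N_j]$, called level-$j$ frames, such that:
\begin{enumerate}
\item the level-$j$ frame containing a position is determined by the symbols within distance $6N_j$ of it;
\item each level-$(j+1)$ frame is a union of level-$j$ frames, in a way determined by the word written on it.
\end{enumerate}

A process is \emph{Bernoulli} if it is isomorphic to an i.i.d.\ process. Ornstein's metric $\bar d$ is complete. The $\bar d$-distance between two ergodic processes is at most the upper frequency of disagreement of any two sequences that have their respective word frequencies \cite{Shields}.

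\head{Theorem 1 (Ornstein \cite{Orn}):} Functions of finite irreducible aperiodic Markov chains are Bernoulli, and so are $\bar d$-limits of Bernoulli processes.

\head{Theorem 2 (Sinai \cite{Sinai}):} An ergodic process of entropy $H$ has as a factor every Bernoulli process of entropy at most $H$.

\medskip
The next lemma lets us condition on typical behavior without making any surviving pattern too rare. Let $B_0,\dots,B_{r-1}$ be independent finite-valued random variables, and let $\lambda\ge\max\{3,\log r\}$. A \emph{run} is a set of consecutive entries. Suppose that some runs are called \emph{tame}, depending on their indices and values. Assume that single entries are tame, that subruns of tame runs are tame, and that the whole tuple is tame with probability at least $1/2$.

Call $C\subset\{0,\dots,r\}$ \emph{sparse} if
\[
|C\cap[c,c']|\le\lambda+2+4\lambda\log(c'-c)\qquad\text{for all } c<c' \text{ in } C .
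\]
Call a tuple \emph{admissible} if cutting it at the points of some sparse set leaves only tame runs. There are then at most $5\lambda^2$ of these runs.

\head{Lemma 1:}
\begin{enumerate}
\item[(a)] Given any values of at most $\lambda$ consecutive entries, the tuple is admissible with conditional probability at least $1/2$.
\item[(b)] For each admissible tuple and each run $R$ there is a run $R'\supset R$ with $|R'|\le(1+4/\lambda)|R|$ and the following property. Given agreement with that tuple on $R'$, the random tuple is admissible with conditional probability at least $1/2$.
\end{enumerate}
The proof is in the Appendix.

\section{Main Theorems}
\head{Theorem 3:} For every $h>0$ there is a uniquely ergodic $h$-flat subshift with frames whose invariant measure is Bernoulli.

\head{Theorem 4:} Let $X$ be stationary and ergodic with entropy rate $H>0$. Suppose that the measure of a uniquely ergodic $H$-flat subshift with frames is a factor of $X$. Then $X$ is isomorphic to the measure of a uniquely ergodic $H$-flat subshift with frames.

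\medskip
Together with Sinai's theorem, these lead to our main result.

\head{Theorem 5 (Uniform Ornstein--Weiss Theorem):} Let $X$ be stationary and ergodic on $\cA$ with $0<H<\log|\cA|$, and let $\delta>0$. There is an isomorphism from $X$ to a process $X'$ on $\cA$ such that $P(X'_0\ne X_0)<\delta$ and the support $Z$ of $X'$ is strictly ergodic and $H$-flat. In particular,
\[
\lim_{n\to\infty}\ \sup_{z\in Z}\Big|\frac{\log R_n(z)}{n}-H\Big|=0 .
\]

\head{Corollary 1:} For this $X'$ and each $\epsilon>0$, for all large $n$ and $m$,
\[
P\Big(\Big|\frac{\log R_n(X')}{n}-H\Big|>\epsilon\Big)=0,\qquad
P\Big(\Big|\frac{\log m}{L_m(X')}-H\Big|>\epsilon\Big)=0 .
\]

\head{Corollary 2:} Every invertible ergodic transformation of a standard probability space with finite positive entropy $H$ is isomorphic to a strictly ergodic $H$-flat subshift.

\head{Remark 1:} So the large deviation property of recurrence times puts no restriction on the isomorphism class of an ergodic source of positive entropy. For example, it holds with an infinite rate for some sources that are not weakly mixing.

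\medskip
Flatness is much stronger than (\ref{eq:flat}), even for strictly ergodic sources.

\head{Proposition 1:} There is a strictly ergodic source of entropy $h>0$ that satisfies (\ref{eq:flat}) with $\rho(n)=o(n)$, but has $P(R_n\le n^3)\ge n^{-3}$ for infinitely many $n$.

\medskip
Proposition 1 is proved in the Appendix.

\section{Proofs}
\subsection{Proof of Theorem 3}
We build random blocks of growing lengths in which some binary cells are left blank. Each stage uses blanks for two purposes. It writes labels that separate repeated words. It also fills some intervals completely, so that every shorter word appears. The resulting subshift $\bar Y$ has a periodic block structure, which we remove at the end by inserting spacers.

\head{Parameters.} Let $N_0$ be a large power of $4$. Put $\lambda_j=\log N_j$ and $N_{j+1}=r_jN_j$, where $r_j$ is the least power of $4$ with $\log r_j\ge\lambda_j(\log\lambda_j)^{-1/4}$. Then $\lambda_{j+1}/\lambda_j\to1$ and $j\le(\log\lambda_j)^2$. Constants in $O(\cdot)$ depend only on $h$, and $o(\cdot)$ refers to $\lambda_j\to\infty$. Comparisons of orders of magnitude therefore hold for all $j\ge0$ once $N_0$ is large. Set
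\[
\bar h=h\Big(1+\frac1{2N_0}\Big),\quad \tau_j=\lambda_j^{-1/2},\quad \eta_j=e^{-\lambda_j^2},\quad E_j=\frac{\lambda_j}{(\log\lambda_j)^{1/3}},\quad M_j=\lceil e^{\sqrt{\lambda_j}}\rceil .
\]
Let $s_j$ be the power of $2$ in $[\lambda_j^{0.9},2\lambda_j^{0.9})$. Let $\ell_j$ be the least multiple of $s_j$ with
\begin{equation}\label{eq:ell}
\bar h\ell_j\ge\lambda_{j+1}+E_j .
\end{equation}
For $j\ge1$ put $n_j=\ell_{j-1}+s_{j-1}$. Then $n_j\le\ell_j-2s_j$. Also $\sum_{i\ge j}1/s_i=o(\tau_j)$.

\head{Fields, windows and labels.} Choose $\mathbb Z\supset T_0\supset T_1\supset\cdots$, where $T_j$ has period $s_{j-1}$ and $\lfloor\tau_js_{j-1}\rfloor$ points per period (with $s_{-1}=s_0$). This is possible because $1/s_j=o(\tau_j-\tau_{j+1})$. Each position in $T_0$ carries a \emph{cell}, whose value is $0$, $1$ or blank. Put $\Gamma_j=T_j\setminus T_{j+1}$.

A \emph{$j$-field} is a set $\Gamma_j\cap[as_j,(a+1)s_j)$. It has at least $\lambda_j^{0.35}$ cells. In the same way in every $j$-field, designate one cell as the \emph{mark}. Among the other cells designate $\ell_j/s_j=O(\lambda_j^{0.1})$ disjoint groups of $b_j=\lceil\lambda_j^{0.2}\rceil$ cells as \emph{shares}.

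A \emph{$j$-window} is an interval of length $\ell_j$ starting at a multiple of $s_j$. Its \emph{name} is its content with the cells of $T_j$ erased. Its \emph{label} is the bitwise sum modulo $2$, over $a$, of the $a$-th share of its $a$-th field. Each share thus enters the label of exactly one window. The first bit of a label is the \emph{side bit}, and the other bits form the \emph{number}.

\head{Reserved intervals.} These are defined by induction on $j\ge1$. Call $t$ \emph{$j$-eligible} if $[t,t+n_j)$ satisfies two conditions:
\begin{enumerate}
\item it misses every $T_i$ with $\lambda_i>\lambda_j^{10}$;
\item it is at distance more than $\lambda_j^{11}$ from every reserved $i$-interval with $i<j$ and $\lambda_i\ge\lambda_j^{1/10}$.
\end{enumerate}
Write $t\equiv aN_j+t'\pmod{N_{j+1}}$ with $0\le a<r_j$ and $0\le t'<N_j$. Then $[t,t+n_j)$ is a \emph{reserved $j$-interval} if $t$ is $j$-eligible, $N_j/4\le t'<3N_j/4$ and $t'\equiv a\pmod{M_j}$.

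Eligibility has period $N_j$. The fraction of ineligible positions is at most
\begin{equation}\label{eq:inel}
n_j\lambda_j^{-5}+O\big(j\lambda_j^{11}\exp(-\lambda_j^{1/20})\big)=O(\lambda_j^{-4}).
\end{equation}
Call a $j$-field \emph{open} if it meets no reserved $i$-interval with $i\le j$.

\head{Lemma 2:} Every $j$-window contains an open field. Every $j$-field within distance $2\ell_j$ of a multiple of $N_j$ is open. The fraction of $j$-fields that are not open is $o(1)$.

\emph{Proof:} A reserved $i$-interval with $i\le j$ that meets $T_j$ has $\lambda_i\ge\lambda_j^{1/10}$. Two such intervals are more than $\ell_j$ apart. This follows from eligibility if their indices differ, and from the size of $M_i$ if they agree. Each has length at most $\ell_j-2s_j$, which gives the first claim. Each is at distance at least $N_i/5>3\ell_j$ from the multiples of $N_i$, which gives the second. Their total density is at most $j\ell_j\exp(-\lambda_j^{1/20})=o(1/s_j)$, which gives the third. \hfill$\square$

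\head{Blocks.} We define distributions $\pi_j$ on blocks of length $N_j$, with supports $W_j$. A \emph{completion} is obtained by replacing all blanks by bits. We maintain the following properties, where $\mathsf H$ is Shannon entropy.

\begin{enumerate}
\item[(I1)] All blocks of $W_j$ have their blanks at the same positions, and these lie in $T_j$. If there are $\beta_j$ blanks, then
\[
\mathsf H(\pi_j)+\beta_j\log2=N_j\Big(\bar h+\sum_{i\ge j}\frac1{10s_i}\Big),
\]
with an error $O(1)$ allowed for $j=0$.
\item[(I2)] $|\log\pi_j(B)+\bar hN_j|\le6\tau_jN_j$ for every $B\in W_j$.
\item[(I3)] In completed concatenations of $W_j$-blocks, a word of length $2N_j$ determines its position modulo $N_j$.
\item[(I4)] For $j\ge1$, take two distinct $(j-1)$-windows in a concatenation of $W_j$-blocks. If they lie in one block, or start at most $N_{j-1}/2$ apart, then their contents differ after the cells of $T_j$ are erased.
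\end{enumerate}

Fix an even $q$ with $\log q>3h$. Position $t$ of a level-$0$ block carries the \emph{stamp} $t$, a \emph{letter} in $\{0,\dots,q\}$, and a blank cell if $t\in T_0$. The letters at the $d$ positions $\lfloor aN_0/d\rfloor$, $0\le a<d$, are independent and uniform on $\{1,\dots,q\}$. The other letters are $0$. Choose $d$ so that (I1) holds. Then (I2) holds, and the stamps give (I3), even for words of length one.

A $j$-window begins with a $(j-1)$-window, so (I4) has the following consequence. For $j=0$ it follows from the stamps, with $N_{-1}=N_0$.
\begin{equation}\label{eq:names}
\text{Two $j$-windows in one $W_j$-block, or starting at most $N_{j-1}/2$ apart, have different names.}
\end{equation}

\head{Stage $j$.} Write $r=r_j$ and $\lambda=\lambda_j$. A sample of $\pi_{j+1}$ is produced in three steps.

\emph{Step 1.} Concatenate independent samples $B_0,\dots,B_{r-1}$ of $\pi_j$. Fill all blanks in the reserved $j$-intervals with fair bits. Call the resulting sub-blocks $B'_a$.

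Say that $B'_a$ \emph{shows} $v$ if $v$ is the content of one of its reserved $j$-intervals. Call $v$ \emph{required} if $\sum_aP(B_a'\text{ shows }v)\ge\lambda^3$ over every range of $\sqrt r$ consecutive indices $a$. For $j=0$ no word is required. A run of the $B'_a$ is \emph{tame} if the following hold.
\begin{enumerate}
\item[(T1)] No name belongs to more than $8\lambda^2$ of the $j$-windows inside it.
\item[(T2)] Over each subrun, $|\sum_a(\varphi(B_a)-\mathbb E\varphi)|\le r^{2/3}N_j$. Here $\varphi$ ranges over $-\log\pi_j$ and the occurrence counts of words of length at most $\lambda$.
\item[(T3)] Each subrun of $\sqrt r$ sub-blocks shows every required word.
\end{enumerate}
Tameness passes to subruns. Single entries are tame by (\ref{eq:names}) and (I2).

\emph{Step 2.} Condition on the event that $(B'_a)$ is admissible.

\emph{Step 3.} Fill the remaining blanks of $\Gamma_j$. Some marks are prescribed, as Lemma 2 allows:
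\begin{itemize}
\item Marks among the first $\ell_j$ and the last $\ell_j$ positions of the block are $1$. The other blank marks in sub-blocks $0$ and $r-1$ are $0$.
\item The first mark of sub-block $a$ is $1$ for $a<\sqrt r$. It is $0$ for $a=\sqrt r,2\sqrt r,\dots,r-\sqrt r$.
\end{itemize}
The sub-blocks named here are \emph{special}. There are at most $3\sqrt r$ of them. All other blank marks are independent and equal $1$ with a probability $p_j\in[1/4,1/2]$, chosen below.

Next assign labels to the $j$-windows contained in the block. The side bit is $0$ if the window meets sub-block $0$, it is $1$ if the window meets sub-block $r-1$, and it is a fair bit otherwise. On each class of windows with a common name, independently, the numbers are given by a uniformly random injection. This is possible because a class has at most $5\lambda^2(8\lambda^2+1)=o(2^{b_j})$ members, by (T1) and (\ref{eq:names}).

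Finally fill the other blanks of $\Gamma_j$ uniformly, subject to these labels. Each window has an entirely blank share by Lemma 2, so every label can be attained. This defines $\pi_{j+1}$.

Erasing cells at fixed positions recovers the $B_a$ from the new block. Repeating this gives its \emph{ancestors} at all lower levels.

We record a property of Step 3. Let $I$ be an interval and $I^+$ its $\ell_j$-neighborhood in the block. Take a filling of the blanks of $\Gamma_j\cap I^+$ that obeys the prescribed marks. Suppose that, for the windows meeting $I$, it also obeys the rules on side bits and distinct numbers. Then
\begin{equation}\label{eq:fill}
P(\text{Step 3 reproduces this filling on }I)\ge4^{-|\Gamma_j\cap I^+|}.
\end{equation}
Indeed, these windows receive their given labels with probability at least $2^{-b_j}$ each. Given its label, the $c$ blank share cells of a window take the given values with probability $2^{b_j-c}$. Every other cell costs a factor of at most $4$.

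\head{Lemma 3:} The tuple of Step 1 is tame with probability at least $1-\eta_j$.

\emph{Proof:} Only $e^{O(\lambda)}$ words and names are involved. By Hoeffding's inequality, (T2) fails with probability at most $e^{O(\lambda)}\exp(-cr^{1/3})$. By independence, (T3) fails with probability at most $e^{O(\lambda)-\lambda^3}$.

For (T1), we first show that a given window has a given name with probability at most
\begin{equation}\label{eq:upper}
\exp\big(-\bar h\ell_j+O(\lambda/\sqrt{\log\lambda})\big).
\end{equation}
Let $i$ be the largest index with $N_i\le\sqrt\lambda$, or $i=0$ if there is none. In both cases $\tau_i=O(1/\sqrt{\log\lambda})$. Each earlier conditioning multiplies probabilities by at most $2$, and $O(\ell_j/N_i+j)$ blocks of levels $i+1,\dots,j$ meet the window. So the joint law of the level-$i$ ancestors meeting the window is at most $2^{O(\ell_j/N_i+j)}$ times the product law.

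If $N_i\le\sqrt\lambda$, eligibility shows that these ancestors have no filled cell in $T_j$. The name then determines at least $\ell_j/N_i-2$ of them, and (I2) gives (\ref{eq:upper}). Otherwise the name determines at least $\ell_jd/N_0-1$ uniform letters, which again gives (\ref{eq:upper}).

Fix a name, and let $A_a$ be the event that some window starting in sub-block $a$ has it. By (\ref{eq:ell}) and (\ref{eq:upper}), $\sum_aP(A_a)\le1/e$. By (\ref{eq:names}), each $A_a$ accounts for at most two windows. So if (T1) fails for this name, at least $2\lambda^2$ of the events with indices of one parity occur. Those events are independent, so this has probability at most $2e^{-2\lambda^2}$. A union bound over names completes the proof. \hfill$\square$

\medskip
Thus Lemma 1 applies at stage $j$. We now check (I1)--(I4) at level $j+1$.

For (I1), count each blank as one bit of entropy. Step 1 preserves the total, and Step 2 changes it by $o(1)$. In Step 3 there are $(1-o(1))N_{j+1}/s_j$ random marks, and each loses $\log2-\mathsf H(p_j)$. The prescribed marks, the prescribed side bits and the injectivity together lose $o(N_{j+1}/s_j)$. As $p_j$ varies, $\log 2-\mathsf H(p_j)$ covers $[0,0.13]$. So we can choose $p_j$ to make the total loss $N_{j+1}/(10s_j)$. For $j=0$ the same choice absorbs the initial error.

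For (I2), the difference $-\log\pi_{j+1}(B)+\sum_a\log\pi_j(B_a)$ lies between $-o(1)$ and $\tau_jN_{j+1}\log4$, by (\ref{eq:fill}). Applying (T2) to each tame run shows that $-\sum_a\log\pi_j(B_a)$ is within $5\lambda^2r^{2/3}N_j=o(\tau_jN_{j+1})$ of $r\mathsf H(\pi_j)$. By (I1), this last quantity is within $\tau_jN_{j+1}$ of $\bar hN_{j+1}$.

For (I3), the position modulo $N_j$ is known by induction. Among the first marks of successive sub-blocks, a run of $\sqrt r$ ones occurs exactly at the beginning of a block.

For (I4), two $j$-windows in one block differ in name or in number. Two that start at most $4\ell_j$ apart differ in name, by (\ref{eq:names}). In the remaining case both lie in the two sub-blocks adjacent to a block boundary. If neither crosses the boundary, their side bits differ. If one crosses it, all its marks are $1$, while an open field of the other has mark $0$.

This completes the construction. Let $\bar Y$ be the set of sequences that, for every $j$, are shifts of completed concatenations of $W_j$-blocks. It is nonempty by compactness. The next two lemmas show that its words are required, including the words that arise only at later stages.

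\head{Lemma 4:} Let $k\ge3$, let $B\in W_k$, and let $I\subset[0,N_k)$ be an interval. A sample of $\pi_k$ agrees with $B$ on $I$ with probability at least
\[
\exp\big(-(\bar h+O(\tau_k))|I|-O(N_{k-3})\big).
\]

\emph{Proof:} We prove this bound for blocks of level $i=k-3,\dots,k$ in turn, increasing the constants three times. For $i=k-3$ it follows from (I2).

Let $B\in W_{i+1}$, and let $R$ be the run of sub-blocks meeting $I^+$. If $|R|\le\lambda_i$, put $I^*=I^+$. Otherwise let $I^*$ be the union of the run $R'$ of Lemma 1(b). In both cases $|I^*|\le(1+O(1/\lambda_i))(|I|+2\ell_i)$.

Ask the independent sub-blocks to agree on $I^*$ with the ancestors of $B$. The probability is bounded by (I2) for whole sub-blocks, and by the induction hypothesis for the at most two partial ones. The fair bits of Step 1 then agree on $I^*$ with probability at least $2^{-|T_i\cap I^*|}$. By Lemma 1 the tuple is then admissible with probability at least $1/2$.

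The windows meeting $I$ now have the same names and the same already filled cells as in the construction of $B$. So (\ref{eq:fill}) applies to the filling used in $B$. Since $|T_i\cap I^*|\le\tau_i|I^*|+O(s_i)$, the product of these bounds has the stated form. \hfill$\square$

\head{Lemma 5:} For large $j$, every $v\in\cL_{n_j}(\bar Y)$ is required at stage $j$.

\emph{Proof:} Put $n=n_j$, and let $k$ be least with $N_{k-1}\ge8n$. Then $3\le k<j$, $N_k\le n^2$, $N_{k-3}=O(n/\log n)$ and $\tau_k=O(1/\sqrt{\log n})$. Let $u$ be the position of an occurrence of $v$, measured from a level-$k$ boundary.

Call $t\in[N_j/4,3N_j/4)$ \emph{good} if $t\equiv u\pmod{N_k}$, $t$ is $j$-eligible, and $[t-n,t+2n)$ meets no special sub-block of the stages $k,\dots,j-1$. There are $N_j/(2N_k)$ positions with the right residue. Stage $i$ excludes at most $9N_j/(N_k\sqrt{r_i})$ of them, and (\ref{eq:inel}) excludes $o(N_j/N_k)$. So at least $N_j/(4N_k)$ positions are good.

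Fix a good $t$ and put $I=[t,t+n)$. It meets at most two level-$k$ blocks. By Lemma 4, independent samples of $\pi_k$ agree with $v$ on $I$, apart from blanks, with probability at least $\exp(-\bar hn-O(n/\sqrt{\log n}))$.

Follow $I$ through the stages $i=k,\dots,j-1$. By Lemma 1(a), each conditioning costs a factor of at most $2$. The $i$-windows meeting $I$ start at most $2n\le N_{i-1}/2$ apart, so their names are distinct. They meet no special sub-block. Hence (\ref{eq:fill}) applies to every filling. All the cells filled at these stages and in Step 1 of stage $j$ together cost a factor of at most $8^{|T_k\cap[t-n,t+2n)|}=e^{O(\tau_kn)}$. So, whenever $a\equiv t\pmod{M_j}$,
\[
P(B'_a\text{ shows $v$ at position }t)\ge\exp(-\bar hn-o(E_j)).
\]

For fixed $a$ these events are disjoint by (I4), because $v$ contains a $(j-1)$-window and $s_{j-1}$ divides $N_k$. Also $\bar hn=\lambda_j+E_{j-1}+O(s_j)$. Summing over any $M_j$ consecutive indices $a$ gives at least
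\[
\frac{N_j}{4N_k}\exp(-\bar hn-o(E_j))\ge e^{-2E_j}.
\]
Finally, $\lfloor\sqrt{r_j}/M_j\rfloor e^{-2E_j}\ge\lambda_j^3$. \hfill$\square$

\head{Flatness and unique ergodicity.} An admissible tuple has a tame run of at least $\sqrt{r_j}$ sub-blocks. By (T3) and Lemma 5, for large $j$ every $W_{j+1}$-block contains every word of $\cL_{n_j}(\bar Y)$.

A word of length $n_{j+1}=\ell_j+s_j$ determines its position modulo $s_j$. To see this, take the least $i$ with $N_i\ge s_j$. Either $i=0$ and the stamps suffice, or $2N_i\le\ell_j$ and (I3) applies. Two occurrences of the word thus contain equal $j$-windows, so by (I4) they are more than $N_j/2$ apart.

For $n_j\le n<n_{j+1}$, all gaps of $n$-words therefore lie in $[N_{j-1}/2,\,2N_{j+2}]$. Hence $\bar Y$ is $\bar h$-flat.

By (T2), the number of occurrences of a fixed word in a completed $W_{j+1}$-block is the same for all blocks, up to $o(N_{j+1})$. So $\bar Y$ is uniquely ergodic.

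\head{Spacers.} Insert a new symbol $*$ after each level-$0$ block whose first letter is odd. Call the resulting subshift $Y$. It is a tower over $\bar Y$ with a continuous height function, so it is uniquely ergodic.

The construction is invariant under permutations of $\{1,\dots,q\}$. So half of the level-$0$ blocks receive a spacer, uniformly over long intervals. An $n$-word of $Y$ therefore corresponds to a word of $\bar Y$ of length $nh/\bar h+o(n)$, up to a bounded number of end symbols. Gaps change by a factor of at most $2$. Hence $Y$ is $h$-flat. By (I3), the level-$j$ blocks with their spacers are frames.

\head{The Bernoulli property.} Let $\nu_j$ be the stationary process made of independent $\pi_j$-blocks with spacers, blanks being kept as symbols. Let $u_j$ be the law of the length of such a block, and put $a_j=\sum_t\min\{u_j(t),u_j(t+1)\}$. We have $a_0=1/2$. Convolution does not decrease this overlap, and Step 2 decreases it by at most $2\eta_j$. So $a_j\ge1/4$ for all $j$. Thus $\nu_j$ is a function of an irreducible aperiodic Markov chain.

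Put $N=N_{j+1}$. Generate $\nu_j$ in groups of $r_j$ blocks, and $\nu_{j+1}$ block by block. While the two sequences are aligned, couple them so that the next block is a filling of the next group with probability at least $1-\eta_j$.

After a failure their ends are at most $2N$ apart. Since $a_{j+1}\ge1/4$, the law $u_{j+1}$ has a component of mass $1/4$ that is a convolution with a fair $0$--$1$ variable. So, for a large constant $C$, the sum of $CN^2$ lengths is within $1/4$ in total variation of its translates by at most $2N$. The laws of the length of a group and of a block differ by at most $\eta_j$. We can therefore realign the ends after $CN^2$ groups and blocks, with probability at least $1/2$. If this fails, let the shorter sequence catch up to within $2N$ and try again.

Realignment takes $O(N^3)$ symbols on average. Hence
\[
\bar d(\nu_j,\nu_{j+1})\le\tau_j+O(\eta_jN_{j+1}^3),
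\]
which is summable. The limit is Bernoulli by Theorem 1. It has no blanks and is made of filled $W_j$-blocks for every $j$, so it is the invariant measure of $Y$. Theorem 3 is proved. \hfill$\square$

\subsection{Proof of Theorem 4}
Let $x$ denote a realization of $X$, and let $y$ be its image in the given flat subshift $Y$, with law $\nu$. The processes $(x,y)$ and $y$ both have entropy $H$.

We add to $y$ a binary track that describes $x$, in the spirit of Slepian and Wolf \cite{SlW}. This track is computed from a sparser one, which is computed from a still sparser one, and so on. To make every resulting word recur, we let certain rare words of $Y$ overwrite the tracks that follow them.

\head{Lemma 6:} There are $K_1=1$ and frame sizes $K_k=N_{j_k}$, $k\ge 2$, with $K_{k+1}\ge100K_k^3$ and the following property. Call the level-$j_k$ frames \emph{$k$-frames}, and call single positions $1$-frames. Each word $B$ that fills a $(k+1)$-frame has a nonempty \emph{list} of words over $\cA$ of the same length, such that:
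\begin{enumerate}
\item[(L1)] the list has at most $\exp(K_{k+1}/(40K_k))$ members;
\item[(L2)] for each member $\xi$, the empirical law of the $K_k^2$-words of $(\xi,B)$ is within $1/k$, in total variation, of their law under $(x,y)$;
\item[(L3)] with probability at least $1-2^{-k}$, the $x$-word on the $(k+1)$-frame containing $0$ is in the list of that frame.
\end{enumerate}
The proof is in the Appendix.

\head{Signals.} Take integers $m_i\ge2^i$ with $m_{i+1}/m_i\to\infty$, and put $k(i)=\max\{k:100K_{k+1}\le m_i\}$. If the ratios grow slowly enough, then
\begin{equation}\label{eq:slow}
\rho(2m_{i+2})+\log m_{i+2}+m_{i+2}K_{k(i)-1}^{-1/2}=o(m_{i-4}).
\end{equation}
This implies $k(i+1)\le k(i)+1$ for large $i$. We use only indices $i\ge i_0$, with $i_0$ large.

An \emph{instruction of rank $i$} is a pair of subsets of $[0,m_{i+2})$, each with at most $2m_{i+2}/K_{k(i)-1}$ elements. By (\ref{eq:slow}) there are $e^{o(m_{i-4})}$ such instructions.

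\head{Lemma 7:} There are sets $\cU_i\subset\cL_{m_i}(Y)$, whose words are called \emph{signals of rank $i$} and carry one instruction of rank $i$ each, such that:
\begin{enumerate}
\item[(S1)] $\log|\cU_i|=o(m_{i-4})$;
\item[(S2)] for each $w\in\cL_{m_{i+2}}(Y)$ and each instruction, some $u\in\cU_i$ carries that instruction and $uw$ is a word of $Y$;
\item[(S3)] no word of length $m_{i-2}$ occurs twice in the collection $\cU_{i-1}\cup\cdots\cup\cU_{i+2}$, whether in one signal or in two.
\end{enumerate}

\emph{Proof:} We treat the ranks in increasing order. Put $g=m_{i-4}$ and $\rho=\rho(2m_{i+2})$. By (\ref{eq:flat}), each $w$ has at least $e^{m_iH-2\rho}$ left extensions of length $m_i$, out of at most $e^{m_iH+\rho}$ words. Also, a given $g$-word occurs in at most $m_ie^{(m_i-g)H+2\rho}$ words of length $m_i$.

Call an $m_i$-word \emph{available} if it shares no $g$-word with an already chosen signal of rank $i-3,\dots,i$. As long as these signals contain at most $e^{gH/2}$ words of length $g$, at least half of the left extensions of each $w$ are available.

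Fix an instruction. By averaging, some available word extends a fraction at least $e^{-3\rho}/2$ of the words $w$ not yet served. Choose it and repeat. All $w$ are served after $O(m_{i+2}e^{3\rho})=e^{o(g)}$ choices. Doing this for every instruction gives (S1) and (S2), and the bound $e^{gH/2}$ is never reached.

No $g$-word repeats inside one signal, because $m_i<e^{gH-\rho(g)}$. Together with availability this gives (S3). \hfill$\square$

\medskip
The tracks will be numbered $k=1,2,\dots$. An occurrence in $y$ of a rank-$i$ signal, starting at $\alpha$, \emph{controls}
\begin{itemize}
\item the positions $[\alpha+m_i,\alpha+m_{i+2})$ on track $k(i)$;
\item if $k(i-1)<k(i)$, also the positions $[\alpha+m_i,\alpha+2m_{i+1})$ on track $k(i)-1$.
\end{itemize}
On the first of these tracks it dictates the bit $1$ at position $\alpha+p$ if $p$ is in the first set of its instruction, and $0$ otherwise. On the second track it uses the second set. Among the signals controlling a position on a given track, the \emph{winner} is the one that starts last. Ties go to the lowest rank. Only finitely many ranks act on each track.

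Let $O$ be the set of positions controlled on some track. Let $\delta_k$ be the probability that the $(k+1)$-frame containing $0$ has a position controlled on track $k$. By (\ref{eq:flat}) and (S1), $m_{i+2}\nu(\cU_i)\le e^{-m_iH/2}$. A rank acts on at most two tracks, and acts on track $k$ only if $m_i\ge100K_{k+1}$. So, for large $i_0$,
\begin{equation}\label{eq:O}
P(0\in O)\le\frac1{200},\qquad\sum_k\delta_k<\infty .
\end{equation}

\head{Sites.} We give each frame a \emph{site}. The site of a $1$-frame is its only position. For each word filling a $(k+1)$-frame, we select one of its $k$-frames and use the site of that frame. We can make the selections so that
\begin{equation}\label{eq:site}
P(\text{the site of the $k$-frame containing $0$ is in }O)\le\frac1{200}\qquad\forall\,k .
\end{equation}
Indeed, select at random with probabilities proportional to length. By stationarity, the origin is uniformly placed in its $(k+1)$-frame, given $y$ as seen from the start of that frame. So the probability in (\ref{eq:site}) for $k+1$ equals on average the one for $k$, and some selection does not increase it.

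Let $S_k=S_k(y)$ be the set of sites of $k$-frames. Then $\mathbb Z=S_1\supset S_2\supset\cdots$, and $S_k$ has density at most $1/K_k$.

\head{Tracks.} A \emph{$k$-track} is a map $S_k\to\{0,1\}$. All the maps below depend on $y$.

Consider a $(k+1)$-frame made of $\kappa$ $k$-frames, so that $\kappa\ge K_{k+1}/(2K_k)$. It contains $\kappa-1$ points of $S_k\setminus S_{k+1}$. By (L1) and the Gilbert--Varshamov bound, the members of its list can be given binary codewords of length $\kappa-1$ at mutual distance at least $(\kappa-1)/4$.

For $\xi\in\cA^{\mathbb Z}$, let $\Enc_k(\xi)$ be the $k$-track that is $0$ on $S_{k+1}$ and otherwise carries, in each $(k+1)$-frame, the codeword of the $\xi$-word. An unlisted word is given the codeword of the first member. For a $k$-track $\sigma$, let $\Dec_k(\sigma)\in\cA^{\mathbb Z}$ be obtained by nearest-codeword decoding in each $(k+1)$-frame, with a fixed rule for ties.

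For a $(k+1)$-track $\sigma$, define a $k$-track $F_k\sigma$ as follows. Write $\sigma$ on $S_{k+1}$, and write $\Enc_k(\Dec_{k+1}\sigma)$ on $S_k\setminus S_{k+1}$. Then overwrite each site controlled on track $k$ with the bit dictated by the winner.

Let $\Phi$ be a $(k+1)$-frame. The maps $F_1,\dots,F_{k-1}$ never use the bit at the site of $\Phi$ for decoding. Hence, for $k'\le k$,
\begin{equation}\label{eq:local}
F_{k'}\cdots F_{k-1}\sigma\ \text{ on }\Phi\setminus S_{k+1}\ \text{ depends only on $y$ and on $\sigma$ restricted to }\Phi\setminus S_{k+1}.
\end{equation}

Define
\[
Z=\{(y,\sigma^1):\ y\in Y,\ \text{and there are $k$-tracks $\sigma^k$ with }\sigma^k=F_k\sigma^{k+1}\text{ for all }k\ge1\}.
\]
Each $F_k$ is a sliding block code, so $Z$ is a subshift by compactness. It inherits the frames of $Y$.

\head{$Z$ is flat.} The lower bound on gaps is inherited from $Y$. For the upper bound, fix $(y,\sigma^1)\in Z$, with tracks $\sigma^k$, and a large $n$. Choose $i$ with $m_{i+1}/2<n\le m_{i+2}/2$. Put $m=m_i$, $g=m_{i-2}$ and $k=k(i)$.

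We will find a word $U$ of $Y$, placed on an interval inside $[-10m,n+m)$, with the following property. Every $(\tilde y,\tilde\sigma^1)\in Z$ for which $\tilde y$ carries $U$ there agrees with $(y,\sigma^1)$ on $[0,n)$. This suffices, since $m=o(n)$ and so $U$ recurs in every point of $Y$ with gaps at most $e^{nH+o(n)}$.

The word $U$ will agree with $y$ on $[-4m,n+m)$. So $y$ and $\tilde y$ have the same $(k+1)$-frames meeting $[0,n)$, and the union $V$ of these frames lies in $(-m,n+m)$. Note that a signal controls only positions to its right.

Call track $k$ \emph{long}. Call track $k-1$ long as well if $k(i-1)<k$. On every other track below $k$, control ends at most $2m$ after the start of the signal. On those tracks, $y$ and $\tilde y$ have the same winners on $V$. It is therefore enough to make the long tracks agree on $V$. If track $k-1$ is long, control on it ends $2m_{i+1}$ after the start for rank $i$, and at most $m_{i+1}$ after the start for lower ranks. Higher ranks do not act on it.

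\emph{Case 1: a rank-$i$ signal of $y$ starts at some $\alpha\in[-10m,-4m]$.} Let $U$ be the word of $y$ on $[-10m,n+m)$. This signal controls all of $V$ on track $k$. So every winner there starts at or after $\alpha$, and is common to $y$ and $\tilde y$.

If track $k-1$ is long, the same argument applies to its sites before $\alpha+2m_{i+1}$. At later sites all controlling signals start after $\alpha$, so again they are common. Uncontrolled sites are computed from track $k$, which agrees.

\emph{Case 2: there is no such signal.} Call $t$ \emph{dangerous} if the word of $y$ on $[t,t+2g)$ occurs at an offset in $[1,g)$ in some signal of rank $i-1,\dots,i+2$. If $t$ is dangerous, the word on $[t+g,t+2g)$ occurs in that signal at an offset greater than $g$. By (S3), $t+g$ is then not dangerous. So we can fix $t\in\{-6m,-6m+g\}$ that is not dangerous.

Take the instruction that lists the offsets from $t-m$, in $[0,m_{i+2})$, at which $\sigma^k$ and $\sigma^{k-1}$ respectively equal $1$. By (S2) it is carried by some $u\in\cU_i$ that can precede the word of $y$ on $[t,t+m_{i+2})$. Let $U$ consist of $u$ on $[t-m,t)$, followed by the word of $y$ on $[t,n+m)$.

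We claim that no signal of $\tilde y$ starting in $[t-m,t)$, other than $u$, controls a position of $V$.
\begin{itemize}
\item For ranks at most $i-2$, control ends before $V$.
\item For ranks at least $i+3$, control begins after $V$.
\item Let a signal of rank $i-1,\dots,i+2$ start at $t-o$. If $o\ge g$, its first $g$ symbols occur in $u$, so by (S3) it is the given occurrence of $u$. If $o<g$, then $t$ would be dangerous.
\end{itemize}

Consider a site of $V$ that $u$ controls on a long track. If a signal starting at or after $t$ also controls it, then $y$ and $\tilde y$ have the same winner. Otherwise $u$ wins in $\tilde y$, and it dictates the original bit. This settles track $k$. If track $k-1$ is long, it also settles the sites of that track before $t-m+2m_{i+1}$.

At a later site of track $k-1$, only signals starting at or after $t$ can be in control. For $\tilde y$ this follows from the claim. For $y$, an earlier controlling signal would have rank $i$ and start in $(t-m,t)$, which Case 2 excludes. So these sites agree too, and $Z$ is $H$-flat.

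\head{$Z$ is uniquely ergodic.} Put $\Psi_l(\xi,y)=F_1\cdots F_{l-1}\Enc_l(\xi)$. Let $i$ be the first rank with $k(i)=l$. Then $m_{i-1}<100K_{l+1}$, and control on the tracks below $l$ has range at most $2m_{i+1}$. By (\ref{eq:slow}), $\Psi_l$ is a sliding block code of radius $O(K_{l+1}^{3/2})$.

Take any $(y,\sigma^1)\in Z$ and put $\xi=\Dec_{l+1}\sigma^{l+1}$. By (\ref{eq:local}), $\sigma^1=\Psi_l(\xi,y)$ on each $(l+1)$-frame with no position controlled on track $l$, except possibly at its site. Since $Y$ is uniquely ergodic, the exceptional positions have density at most $\delta_l+1/K_{l+1}$.

On each $(l+2)$-frame the $\xi$-word is in the list. By (L2), the frequency of a fixed word in $(y,\Psi_l(\xi,y))$ is therefore within $o(1)$ of its probability under $(y,\Psi_l(x,y))$, as $l\to\infty$. That probability does not depend on the chosen point. So all points of $Z$ have the same word frequencies.

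\head{The isomorphism.} Put $\sigma^{k,l}=F_k\cdots F_{l-1}\Enc_l(x)$ for $l\ge k$. Call a $(k+1)$-frame \emph{sound} if its $x$-word is listed and none of its positions is controlled on track $k$. By (L3), (\ref{eq:O}) and the Borel--Cantelli lemma, almost surely all sufficiently large frames containing a given position are sound. Also, almost surely no position lies in every $S_k$.

Suppose that a $(k+1)$-frame $\Phi$ and all larger frames containing it are sound. Downward induction gives
\begin{equation}\label{eq:sound}
\sigma^{k,l}=\Enc_k(x)\ \text{ on }\Phi\setminus S_{k+1}\qquad\forall\,l\ge k .
\end{equation}
By (\ref{eq:local}), every bit of every $\sigma^{k,l}$ is eventually constant in $l$. The limits satisfy $\sigma^k=F_k\sigma^{k+1}$. So $x\mapsto z=(y,\sigma^1)$ is a stationary coding into $Z$, and the law of $z$ is the unique invariant measure.

It remains to recover $x$ from $z$. On $S_k\setminus O$ we have $\sigma^1=\sigma^k$. Let $\Phi$ be the $(k+1)$-frame containing $0$. By (\ref{eq:site}) and Markov's inequality, with probability at least $4/5$ the $k$-frames with site in $O$ fill at most $1/40$ of $\Phi$. Their number is then at most $\kappa/20<(\kappa-1)/8$. By (\ref{eq:sound}), applying $\Dec_k$ to $\sigma^1$ returns $x$ on $\Phi$ with probability at least $4/5-o(1)$.

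The frame $\Phi$ contains any fixed interval with probability tending to $1$. Hence the largest atom of the conditional law of $x$ given $z$ has expected mass at least $4/5$. This mass is shift invariant, so it is constant. The event that $x$ equals this atom is invariant and has positive probability, so it has probability $1$. Thus $x$ is a function of $z$, and Theorem 4 is proved. \hfill$\square$

\subsection{Proofs of Theorem 5 and the Corollaries}
By Theorems 2, 3 and 4, there is an isomorphism $x\mapsto z$ onto a uniquely ergodic $H$-flat subshift $Z_0$ with frames. By Observation 1, it suffices to find an injective sliding block code $Z_0\to\cA^{\mathbb Z}$ whose output at $0$ differs from $x_0$ with probability less than $\delta$. We use a standard marker argument. Assume $\delta<1/4$ and $0,1\in\cA$.

Given $\eta>0$, choose a sliding block code $g$ with $P(g(x)_0\ne z_0)<\eta$. Then choose a sliding block code $f$ so accurate that
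\[
P(f(z)_0\ne x_0)<\eta,\qquad P(g(f(z))_0\ne z_0)<2\eta .
\]
Since $H<\log|\cA|$, some word $w$ never occurs in $f(Z_0)$. Take $p>|w|$ with $(1-1/p)\log|\cA|>(H+\log|\cA|)/2$. The \emph{marker} $0^p1w1$ cannot overlap itself.

Fix a high level of frames. On a frame of length $N$ write, in this order, a marker, a \emph{head}, a marker, and a \emph{tail} of length $\lfloor\delta N/2\rfloor$. The head copies $f(z)$ at its positions. The tail has a $1$ in every $p$-th place. Its other places encode two items:
\begin{itemize}
\item the symbols of $z$ at the $\delta N/2+O(1)$ positions of the frame where the head does not determine $g(f(z))$;
\item the other positions of the frame where $g(f(z))\ne z$, with the correct symbols.
\end{itemize}
The first item has $e^{\delta NH/2+o(N)}$ possible values. By unique ergodicity, the second involves at most $3\eta N$ positions. So the tail has enough room if $\eta$ is small and the level is high.

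The marker occurs only where it was written, and heads are longer than tails. Hence the output determines $z$. It differs from $x_0$ with probability at most $\delta/2+\eta+o(1)<\delta$. This proves Theorem 5. \hfill$\square$

\medskip
For Corollary 1, the first statement is immediate. For $z\in Z$, we have $L_m(z)\ge n$ if $nH+\rho(n)\le\log m$, and $L_m(z)<n$ if $nH-\rho(n)>\log m$. Therefore
\begin{equation}\label{eq:match}
L_m(z)=(1+o(1))\frac{\log m}{H}\qquad\text{uniformly in }z\in Z .
\end{equation}

For Corollary 2, Krieger's generator theorem \cite{Kr70} represents the transformation as a source on a finite alphabet. Add one unused letter and apply Theorem 5. \hfill$\square$

\section{Estimators for Entropy}
The recurrence time estimator of \cite{JB} and a sliding-window match length estimator of the type studied in \cite{KASW} are
\[
J_n(z)=\frac1{Q(n)}\sum_{i=1}^{Q(n)}\frac{\log R_n(T^iz)}{n},\qquad
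\hat H_m(z)=\Big(\frac1m\sum_{i=1}^m\frac{1+L_m(T^iz)}{\log m}\Big)^{-1}.
\]
In \cite{JB} the first is analyzed for polynomial $Q(n)$ under exponential $\phi$-mixing. In \cite{KASW} the consistency of the second rests on a Doeblin condition. After recoding, no such assumption is needed.

\head{Proposition 2:} Let $Z$ be as in Theorem 5. For every choice of $Q(n)\ge1$ and every $z\in Z$,
\[
|J_n(z)-H|\le\rho(n)/n ,
\]
and $J_n(z)$ is computed from at most $Q(n)+n+e^{nH+\rho(n)}$ consecutive symbols. Moreover, $\hat H_m\to H$ uniformly on $Z$.

\emph{Proof:} Each $R_n(T^iz)$ is a gap in the sense of Definition 1, so the bounds hold term by term. The last statement follows from (\ref{eq:match}). \hfill$\square$

\head{Remark 2:} By (\ref{eq:match}), the sliding-window Lempel--Ziv algorithm with window $m$ parses every $z\in Z$ into phrases that all have length $(1+o(1))(\log m)/H$.

\section{Conclusion}
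We have shown that every ergodic source of finite positive entropy is isomorphic to a strictly ergodic one whose normalized recurrence times and match lengths converge uniformly. When $H<\log|\cA|$, the isomorphism can keep the alphabet and alter few symbols. Deviations of recurrence times thus depend on how the source is represented, and an invertible coding can remove them.

These statements concern the coded source. The coding and the function $\rho$ depend on the source, and we do not claim that the coding is finitary. Sources of zero entropy are not covered, since Lemma 7 uses $H>0$. It would be interesting to settle that case, and to find how small $\rho(n)$ can be in the Bernoulli class.

\section*{Appendix}
\head{Proof of Lemma 1:} Fix the entries of a run. The event that the runs to its left and right are both tame is independent of those entries. It contains the event that the whole tuple is tame, so it has probability at least $1/2$. It is therefore enough to cut the fixed run into tame runs by a sparse set that also separates it from the other entries.

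For (a), cut on both sides of every fixed entry. This uses at most $\lambda+1$ points.

For (b), let $C$ be a sparse set witnessing admissibility, and let $R=[a,b)$ have $m$ entries. By (a) we may assume $m>\lambda$. Put $g=\lceil m/\lambda\rceil\le2m/\lambda$. If $C\cup\{r\}$ has a point in $[b,b+g]$, let $b'$ be such a point. Otherwise put $b'=b+g$ and call it new. Define $a'$ symmetrically, and let $R'=[a',b')$. Add the new endpoints to $C\cap[a',b']$, one at a time. The resulting runs inside $R'$ are subruns of tame runs.

We check that adding a new $b'$ preserves sparseness; the case of $a'$ is symmetric. Let $c''$ be the last cut before $b'$, and let $c<c''$ be another cut. Both lie in $[a',b)$. So $c''-c\le2m$ and
\[
b'-c\ge c''-c+g\ge\Big(1+\frac1{2\lambda}\Big)(c''-c).
\]
The allowed number of cuts thus increases by at least $4\lambda\log(1+1/(2\lambda))\ge1$. \hfill$\square$

\head{Proof of Lemma 6:} Suppose $K_k$ is chosen. Put $\gamma=1/(100K_k)$, and let $N=K_{k+1}$ be a large frame size. List the words $\xi$ that satisfy (L2) and can be split as $\xi'\xi''$, with $B=B'B''$ split at the same place, so that
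\[
P(\xi'\mid B')\ge e^{-\gamma N},\qquad P(\xi''\mid B'')\ge e^{-\gamma N}.
\]
These are conditional block probabilities of the process $(x,y)$. There are at most $(2N+1)e^{2\gamma N}$ such words, which gives (L1).

Split the frame containing $0$ at the origin. Apply the Shannon--McMillan--Breiman theorem to $(x,y)$ and to $y$, in both time directions. Their entropies are equal, so the two inequalities hold with probability tending to $1$ as $N\to\infty$. By the ergodic theorem, so does (L2). This gives (L3).

If a list is empty, we add one word satisfying (L2). Before choosing $N$, fix a large $R$. A $y$-word of length $R$ then has, with probability close to $1$, an $x$-word that satisfies (L2) with it to accuracy $1/(4k)$. By unique ergodicity, for large $N$ such $y$-words start at most positions of every $B$. Select disjoint ones greedily from left to right; they cover most of $B$. Write the corresponding $x$-words on them and fill the rest arbitrarily. \hfill$\square$

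\head{Proof of Proposition 1:} We use a variant of Grillenberger's construction \cite{Gri}. Let $D_0=\{0,1\}$. Given a set $D_k$ of $d_k$ words of length $l_k$, put $c_k=2^{k+10}$ and $q_k=c_kd_k$. A word of $D_{k+1}$ is an arrangement of $q_k$ blocks that uses each word of $D_k$ exactly $c_k$ times, followed by a copy of its first $\lfloor\sqrt{q_k}\rfloor$ blocks. Since $\log d_{k+1}=q_k\log d_k-O(d_k\log c_k)$, the ratio $(\log d_k)/l_k$ tends to some $h>0$.

Consider the sequences that are concatenations of $D_k$-words for every $k$. All $D_{k+1}$-words have asymptotically the same composition, and each $D_{k+2}$-word contains every pair of $D_k$-words. So this subshift is strictly ergodic. Its measure $\nu$ is given by the limiting word frequencies in a uniformly random word of high level.

In a uniform arrangement of $D_k$-words, every feasible assignment to $m$ places has probability between $(ed_k)^{-m}$ and $(e/d_k)^m$. Every assignment is feasible if $m\le c_k$.

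Let $v$ be a word of the subshift, of length $n$ with $kl_k\le n<(k+1)l_{k+1}$. It meets at most $k+2$ blocks of level $k+1$. Inside a uniform word of higher level, the joint law of such consecutive blocks is at most $e^{O(k)}$ times the uniform law. It is at least $e^{-O(k)}$ times the uniform law when they lie in one block of level $k+2$. (If they do not, apply the upper bound first to the two adjacent sub-blocks of the smallest common block.) So, up to a factor $e^{O(k)}$, we may compute $\nu(v)$ from independent uniform $D_{k+1}$-words.

Given its position modulo $l_{k+1}$, the word $v$ involves $m=n/l_k+O(1)$ blocks of level $k$. Only $o(m)$ of them are forced copies of others among them. So its conditional probability is either $0$ or $e^{-nh+o(n)}$. There are $l_{k+1}=e^{O(l_k)}=e^{o(n)}$ positions. This proves (\ref{eq:flat}).

Finally take $n=\lfloor\sqrt{q_k}\rfloor l_k$. The copied part of a $D_{k+1}$-word has $R_n\le l_{k+1}\le n^3$. It occurs once in every $l_{k+1}$ positions, so $P(R_n\le n^3)\ge n^{-3}$. \hfill$\square$

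\end{document}
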